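# The price of regularization in multi-task learning with outlier tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the differences between tasks is a standard way of making multi-task learning robust. When a fraction $\varepsilon$ of $n$ tasks in dimension $d$ is adversarial, the known penalties have a contamination error of order $\varepsilon\sqrt d$, whereas the minimax order is $\varepsilon$. Tian, Li and Avella Medina asked whether this gap comes from particular penalties or from regularization itself. We answer this question in the Gaussian mean model by determining, up to a factor $(\log n)^{3/2}$, the best risk attainable by an arbitrary penalty and by a convex one. For the worst clean task, every penalty suffers $\varepsilon\sqrt d$. In root mean square over the clean tasks, the best contamination error is $\varepsilon+\sqrt d\,(\varepsilon/n)^{1/3}$ for arbitrary penalties and $\varepsilon+\sqrt d\,(\varepsilon^2/n)^{1/4}$ for convex ones. For the common parameter, a convex penalty is nearly minimax, and the same holds for all clean tasks when the outliers are independent of them.

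## 1. Introduction

Data coming from many sources are usually only partly reliable. Pooling the sources reduces the variance but lets a few corrupted ones spoil the result, while fitting each source separately gives up the benefit of their similarity. Multi-task learning looks for a compromise by fitting one parameter per source and penalizing the differences between parameters [8].

In this paper, we study how robust such a procedure can be. A popular choice is to write each parameter as a common center plus an individual shift, and to put a sparsity-inducing penalty on the shifts [4, 7, 14]. Other proposals combine low-rank and group-sparse components [2]. These methods require a single optimization, and can adapt to an unknown degree of similarity between tasks.

However, their sensitivity to outliers grows like the square root of the dimension. This loss is not statistical, since depth-based estimators avoid it [3] and spectral algorithms nearly do [6, 11]. It is therefore natural to ask whether a better penalty exists, and how much better it can be.

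## 2. Contributions of the paper

We consider $n$ tasks and observe a matrix $X\in\mathbb R^{n\times d}$ whose rows satisfy
$$x_i=\theta^\star+z_i\qquad\text{for } i\notin S. \tag{2.1}$$
Here $Z$, with rows $z_1,\dots,z_n$, is a standard Gaussian matrix and $|S|\le s=\varepsilon n$. The set $S$ and the rows indexed by $S$ are arbitrary and may depend on $Z$. Tasks outside $S$ are called *clean*. If each task has $n_0$ observations, then $x_i$ is their rescaled average, and all errors below are divided by $\sqrt{n_0}$.

A regularized estimator, with rows $\hat\theta_1,\dots,\hat\theta_n$, is a Borel choice of
$$\hat\Theta(X)\in\operatorname*{argmin}_{\Theta\in\mathbb R^{n\times d}}\Big\{\tfrac12\|X-\Theta\|_F^2+P(\Theta)\Big\}. \tag{2.2}$$
The *penalty* $P$ is any function with values in $(-\infty,+\infty]$ for which the minimum is always finite and attained. It may depend on $n$, $d$, $s$ and the error criterion, but not on $X$. For $p\in[2,\infty]$, define
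$$\mathrm{Err}_p(Z,\theta^\star)=\sup_{S,X}\Big(\frac1n\sum_{i\notin S}\|\hat\theta_i(X)-\theta^\star\|^p\Big)^{1/p},\qquad R_p(P)=\sup_{\theta^\star}\mathbb E\,\mathrm{Err}_p(Z,\theta^\star).$$
The first supremum is over all contaminations allowed by (2.1). The case $p=\infty$ is the error of the worst clean task.

### 2.1. Related works

Duan and Wang [7] penalize the shifts with the group Lasso and obtain the rate $\sqrt{d/n}+\varepsilon\sqrt d$, up to logarithms. The minimax rate over all estimators is $\sqrt{d/n}+\varepsilon$ [3, 6]. Prasad et al. [12] show that the bias of classical convex $M$-estimators is polynomial in $d$.

The closest work is that of Tian, Li and Avella Medina [17], who use the same contamination model. They ask: "Is this gap merely an artifact of a particular regularizer, or does it reflect a fundamental limitation of regularization-based robust multi-task learning?" They prove lower bounds of order $\varepsilon\sqrt d$ for several families of penalties, under structural conditions such as separability across tasks or entrywise monotonicity. They then avoid the loss with a filtering algorithm. Their results leave open what a general penalty can achieve.

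Our proofs use several existing ideas.

- Halving the dimension of a suspicious subspace over logarithmically many levels is due to Lai, Rao and Vempala [11].
- The passage from (3.1) to (3.2) below is the construction behind the $k$-support norm [1].
- Solving a reduced problem and extending its dual certificate is the method of [16, 19], applied to mean-shift outliers in [18].
- Length penalties appear in the study of principal curves [10], and truncated fusion penalties in [15].
- Solutions of (2.2) are subgradients of a convex function even when $P$ is not convex, see [9].

### 2.2. Main contributions

We work under the following assumption throughout.

**Assumption 2.1.** The integer $s$ satisfies $1\le s\le n/20$, and $d\ge\Lambda:=\log n$.

If $d<\log n$, the gap under study is already logarithmic. Define
$$r_p^{\rm all}=\sqrt{\frac dn}+\varepsilon+\sqrt d\,\min\Big\{\varepsilon,\Big(\frac{\varepsilon}{n}\Big)^{\frac1{p+1}}\Big\},\qquad r_p^{\rm cvx}=\sqrt{\frac dn}+\varepsilon+\sqrt d\,\min\Big\{\varepsilon,\Big(\frac{\varepsilon^2}{n}\Big)^{\frac1{p+2}}\Big\},$$
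where both minima equal $\varepsilon$ for $p=\infty$. The symbol $\lesssim$ hides absolute constants.

**Theorem 2.2.** *For every $p\in[2,\infty]$,*
$$r_p^{\rm all}\lesssim\inf_{P}R_p(P)\lesssim\Lambda^{3/2}\,r_p^{\rm all},\qquad r_p^{\rm cvx}\lesssim\inf_{P\ \rm convex}R_p(P)\lesssim\Lambda^{3/2}\,r_p^{\rm cvx}.$$

Table 1 shows the two main cases. For fixed $\varepsilon$ and $n=d$, the best root mean squared error is of order $1$ for general estimators, $d^{1/6}$ for penalties and $d^{1/4}$ for convex penalties. The guarantee of [7] is $d^{1/2}$.

*Table 1. Contamination error, to be added to $\sqrt{d/n}$, up to logarithms.*

| Procedures | Mean square ($p=2$) | Worst task ($p=\infty$) | Reference |
|---|---|---|---|
| Group Lasso (upper bound) | $\varepsilon\sqrt d$ | $\varepsilon\sqrt d$ | [7] |
| Best convex penalty | $\varepsilon+\sqrt d\,(\varepsilon^2/n)^{1/4}$ | $\varepsilon\sqrt d$ | Theorems 3.2, 4.2 |
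| Best penalty | $\varepsilon+\sqrt d\,(\varepsilon/n)^{1/3}$ | $\varepsilon\sqrt d$ | Theorems 3.2, 3.4, 4.1 |
| Best estimator | $\varepsilon$ | $\varepsilon$ | [3, 6] |

We also identify where the obstruction lies. Under a suitable convex penalty, it affects at most $d$ clean tasks and spares the common center. It disappears when the outliers are independent of the clean data.

Section 3 gives the upper bounds and Section 4 the lower bounds, which together prove Theorem 2.2. Preliminary results are in Appendices A and B, and the proofs are in Appendices C and D.

## 3. Upper bounds for the estimation of the task parameters

For a matrix $M$ with rows $\mu_i$ and a set $A\subset[n]$, let $M_A$ be obtained by setting the rows outside $A$ to zero. The nuclear norm is denoted by $\|\cdot\|_*$.

Our convex penalty splits the shifts into $L+1$ components. From one component to the next, rank becomes more expensive and individual rows become cheaper:
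$$J_0(M)=\min_{M=M^0+\dots+M^L}\Big\{\sum_{\ell=0}^L\ell\tau\|M^\ell\|_*+\sum_{i=1}^n\Big(\sum_{\ell=0}^L\rho_\ell^2\|\mu_i^\ell\|^2\Big)^{1/2}\Big\},\qquad\rho_\ell^2=2^{L-\ell}\rho^2. \tag{3.1}$$
Given $m\in\{2s,n\}$, let
$$J_1(M)=\min\Big\{\sum_{|A|=m}J_0(M^{(A)}):\ M=\sum_{|A|=m}M^{(A)},\ M^{(A)}\text{ vanishes outside the rows }A\Big\}, \tag{3.2}$$
and let $J(M)=J_1(M)+\lambda\sum_i\|\mu_i\|$. We consider
$$(\hat\theta,\hat M)\in\operatorname*{argmin}_{\theta,M}\Big\{\tfrac12\|X-\mathbf 1\theta^\top-M\|_F^2+J(M)\Big\},\qquad\hat\theta_i=\hat\theta+\hat\mu_i. \tag{3.3}$$
This is (2.2) with the seminorm $P(\Theta)=\min_\theta J(\Theta-\mathbf 1\theta^\top)$.

The tuning depends on an integer $0\le k\le s\wedge d$, the number of clean tasks that we allow to be poorly estimated. Put $b(a)=2d+24a\Lambda$ and
$$N=\lceil\log_2(400n^2)\rceil,\quad\kappa=1+\lfloor k/N\rfloor,\quad L=\lceil\log_2(2\kappa)\rceil,\quad\rho^2=\frac{200\,b(\kappa)}\kappa,\quad\tau^2=2s\rho^2+16\,b(m),$$
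$$\delta=\frac4n\Big(L\tau\sqrt{2s}+2s\rho+\sqrt{n\,b(1)}+\sqrt{2s\,b(2s)}\Big),\qquad\lambda=2\delta .$$

**Theorem 3.1.** *With probability at least $1-3/n^2$, for every contamination, every solution of (3.3) satisfies $\|\hat\theta-\theta^\star\|\le\delta$, and $\|\hat\theta_i-\theta^\star\|\le2\delta$ for all but $k$ clean tasks. Moreover,*
$$\delta\lesssim\sqrt{\frac dn}+\Lambda^{3/2}\Big(\varepsilon\sqrt{\frac d{k+1}}+\sqrt\varepsilon\,\mathbf 1_{m=n}\Big).$$

The proof is in Appendix C.1. With $m=2s$ and $k=s\wedge d$, we get $\delta\lesssim\Lambda^{3/2}(\sqrt{d/n}+\varepsilon)$. Hence the lower bound $\varepsilon\sqrt d$ for the center, proved in [17] for separable penalties, does not extend to all convex ones. Balancing $k$ against $\delta$ gives the next result.

**Theorem 3.2.** *Let $k=\lfloor(\varepsilon^pn)^{2/(p+2)}\rfloor\wedge d$, with $k=0$ if $p=\infty$. For $m=2s$, procedure (3.3) satisfies $R_p\lesssim\Lambda^{3/2}r_p^{\rm cvx}$. If $n\le d^2$, the same holds for $m=n$.*

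The proof is in Appendix C.2. For $m=n$ we have $J_1=J_0$, and (3.3) is a semidefinite program of polynomial size.

The procedure also adapts to heterogeneity. Suppose that the clean tasks have their own means $\theta_i^\star$, with $n^{-1}\sum_{i\notin S}\|\theta_i^\star-\theta^\star\|^2\le h^2$. Then the bound for $p=2$ holds for the estimation of the $\theta_i^\star$, with an additional term of order $h\wedge\sqrt d$ and the same tuning. This is also shown in Appendix C.2.

The next theorem concerns outliers that cannot react to the clean data.

**Theorem 3.3.** *Let $m=2s$ and $k=s\wedge d$. Suppose that $S$ is fixed and $X_S$ is independent of $(z_i)_{i\notin S}$. With probability at least $1-4/n^2$, all clean tasks receive the same estimate, and*
$$\max_{i\notin S}\|\hat\theta_i-\theta^\star\|\le\delta\lesssim\Lambda^{3/2}\big(\sqrt{d/n}+\varepsilon\big).$$

The proof is in Appendix C.3.

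We now turn to a non-convex penalty. Let $D=4\sqrt{b(1)}$. Let $\mathrm{Tour}(\Theta)$ be the length of a shortest closed tour through the rows of $\Theta$, for the metric $\|a-a'\|\wedge D$. Let $\mathrm{Mult}(\Theta)$ be the largest number of equal rows. Given a real $k$ with $1\le k\le s^{1/3}$, consider
$$P(\Theta)=\gamma\,\mathrm{Tour}(\Theta)+\beta\,\big(n-\mathrm{Mult}(\Theta)\big), \tag{3.4}$$
where $g=\lceil s/k\rceil$, $\gamma=16Dg$ and $\beta=C_1\Lambda(1+d/k^2)$, for a large absolute constant $C_1$. This penalty is non-negative and lower semicontinuous, so minimizers exist.

**Theorem 3.4.** *Let $2\le p<\infty$ and $\varepsilon^pn\ge1$, and take $k=(\varepsilon^pn)^{1/(p+1)}$. Then penalty (3.4) satisfies $R_p\lesssim\Lambda^{1/2}r_p^{\rm all}$, for any choice of minimizer.*

The proof is in Appendix C.4. If $p=\infty$ or $\varepsilon^pn<1$, then $r_p^{\rm all}=r_p^{\rm cvx}$ and Theorem 3.2 applies.

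## 4. Lower bounds for arbitrary and convex penalties

The results of this section require no separability, smoothness or invariance of $P$.

**Theorem 4.1.** *Every penalty satisfies $R_p(P)\gtrsim r_p^{\rm all}$. In particular, $R_\infty(P)\gtrsim\varepsilon\sqrt d$.*

The proof is in Appendix D.1. The adversary makes many copies of $k$ clean tasks. Integrating the estimator along a closed path of datasets shows that it must treat the copies as outliers. Since it cannot distinguish a copy from its original, it then fails on the originals too.

**Theorem 4.2.** *Every convex penalty satisfies $R_p(P)\gtrsim r_p^{\rm cvx}$.*

The proof is in Appendix D.2. Convexity bounds the sum of the residuals over every set of at most $s$ tasks. This lets the adversary attack quadratically more clean tasks at once.

## 5. Conclusion

The $\sqrt d$ loss is inherent to regularization for the worst clean task, and avoidable for the common center. For averaged errors it is partly avoidable, and convexity has a polynomial cost of its own.

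Our upper and lower bounds differ by at most $(\log n)^{3/2}$. The lower bounds concern the expected error of (2.2), and do not cover data-dependent penalties or post-processing. We do not claim a polynomial-time algorithm for (3.3) with $m=2s$, nor for (3.4).

## Appendix A. Technical inequalities

By Hölder's inequality, any set $A$ of $k$ clean tasks satisfies
$$\sum_{i\in A}\|\hat\theta_i-\theta^\star\|\le k\,(n/k)^{1/p}\,\mathrm{Err}_p\le n\,\mathrm{Err}_p. \tag{A.1}$$

We use standard convex duality [13]. The dual unit ball $\mathcal K$ of $J_0$ consists of the matrices $\Psi$ for which there are $\Phi^0=0,\Phi^1,\dots,\Phi^L$ with
$$\|\Phi^\ell\|_{\rm op}\le\ell\tau\ \text{ for all }\ell,\qquad\sum_{\ell=0}^L\rho_\ell^{-2}\|\psi_i-\phi_i^\ell\|^2\le1\ \text{ for all }i. \tag{A.2}$$
This set is stable under setting rows to zero. Hence the dual ball of $J_1$ is $\mathcal K_1=\{\Psi:\Psi_A\in\mathcal K\text{ whenever }|A|\le m\}$. The dual ball of $J$ is the sum of $\mathcal K_1$ and the set of matrices whose rows have norm at most $\lambda$.

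It follows that $J(M_T)\le J(M)$ for every $T$. Using $\ell=0$ and $\ell=L$ in (A.2), every $\Psi$ in the dual ball of $J$ satisfies
$$\|\psi_i\|\le\rho_0+\lambda,\qquad\Big\|\sum_{i\in T}\psi_i\Big\|\le L\tau\sqrt{|T|}+|T|(\rho+\lambda)\quad\text{if }|T|\le2s. \tag{A.3}$$

The following lemma shows that a small set of rows always leaves room in $\mathcal K$ for other rows.

**Lemma A.1.** *Let $|T|\le2s$ and $\Psi_T\in\mathcal K$. There is a matrix $W\succeq0$ with $\operatorname{tr}W\le24/\rho^2$ such that $\Psi_T+Y\in\mathcal K$ for every $Y$ satisfying*
$$Y_T=0,\qquad\|Y\|_{\rm op}\le\tau/2,\qquad\|y_i\|^2\le\rho_0^2/2\ \text{ and }\ y_i^\top Wy_i\le1/2\ \text{ for all }i.$$

*Proof.* Take matrices $\Phi^\ell$ satisfying (A.2) for $\Psi_T$ and vanishing outside $T$. For $\ell\ge1$, let $\Pi_\ell$ project onto the span of the right singular vectors of $\Phi^\ell$ with singular value above $(\ell-\frac12)\tau$.

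Every $v$ in this span satisfies $\|(\Phi^\ell-\Phi^{\ell-1})v\|\ge\tau\|v\|/2$. Therefore
$$\operatorname{tr}\Pi_\ell\le4\|\Phi^\ell-\Phi^{\ell-1}\|_F^2/\tau^2.$$
Since $\rho_{\ell-1}^2=2\rho_\ell^2$, (A.2) gives $\sum_{\ell\ge1}\rho_\ell^{-2}\|\phi_i^\ell-\phi_i^{\ell-1}\|^2\le2+4=6$ for each $i\in T$. Thus $W=\sum_{\ell\ge1}\rho_\ell^{-2}\Pi_\ell$ has trace at most $24|T|/\tau^2\le24/\rho^2$.

For $\ell\ge1$, put $\tilde\Phi^\ell=\Phi^\ell+Y(I-\Pi_\ell)$. The two terms occupy disjoint rows, so
$$\tilde\Phi^{\ell\top}\tilde\Phi^\ell\preceq\ell^2\tau^2\,\Pi_\ell+\big((\ell-\tfrac12)^2+\tfrac14\big)\tau^2(I-\Pi_\ell)\preceq\ell^2\tau^2I.$$
The row constraint in (A.2) is unchanged on $T$. Outside $T$ it reads $\|y_i\|^2/\rho_0^2+y_i^\top Wy_i\le1$, which holds. ∎

## Appendix B. Results on Gaussian matrices

An $a\times d$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$ [5]. Take $u^2=6a\Lambda$ and use a union bound. The event
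$$\mathcal E=\Big\{\|Z_A\|_{\rm op}^2\le b(|A|)\text{ for all }A\subset[n],\quad\Big\|\sum_{i=1}^nz_i\Big\|^2\le n\,b(1)\Big\}$$
then has probability at least $1-3/n^2$. On $\mathcal E$,
$$\|z_i\|^2\le b(1)\le26d,\qquad\Big\|\sum_{i\in A}z_i\Big\|^2\le|A|\,b(|A|). \tag{B.1}$$
The same tail bound gives $\mathbb E\max_i\|z_i\|^2\lesssim d$.

**Lemma B.1.** *On $\mathcal E$, for every $M$ and every $T$ with $|T|\le2s$, there is a set $B$ with $|B|\le k/N$ such that*
$$J(M)-J(M_T)\ge\sum_{i\notin T\cup B}\big(2\langle z_i,\mu_i\rangle+\lambda\|\mu_i\|\big).$$

*Proof.* Choose $\Psi\in\mathcal K_1$ with $\langle\Psi,M_T\rangle=J_1(M_T)$, and apply Lemma A.1 to $\Psi_T$. Let $B=\{i\notin T:z_i^\top Wz_i>1/8\}$. If $B$ had $\kappa$ elements or more, summing over $\kappa$ of them would give
$$\kappa/8<b(\kappa)\operatorname{tr}W\le0.12\,\kappa,$$
which is false. Hence $|B|\le\kappa-1\le k/N$.

Let $Y=2Z_{(T\cup B)^c}$. For $|A|\le m$ we have $\|Y_A\|_{\rm op}^2\le4b(m)\le\tau^2/4$. Also $\|y_i\|^2\le4b(1)\le\rho_0^2/2$. Lemma A.1 gives $\Psi_T+Y_A\in\mathcal K$, and hence $(\Psi_T+Y)_A\in\mathcal K$.

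Thus $\Psi_T+Y\in\mathcal K_1$, and $J_1(M)\ge J_1(M_T)+\langle Y,M\rangle$. Adding the group Lasso term concludes. ∎

**Lemma B.2.** *Let $\beta\ge76800\Lambda$ and $\beta\ge d/n^2$. Let $I\subset[n]$ be ordered in any way, and let $(a_i)_{i\in I}$ satisfy*
$$\langle z_i,a_i\rangle\ge\tfrac14\big(\|a_i\|^2+\beta\big). \tag{B.2}$$
*Suppose that, for some unit vector $w$, every increment $v$ between consecutive points satisfies $\langle v,w\rangle\ge\|v\|/2$. Then, on $\mathcal E$, we have $\|a_i\|\le D$ and $\sum_{i\in I}\langle z_i,a_i\rangle\le C_0d\Lambda$ for an absolute constant $C_0$.*

*Proof.* By (B.2), $r_i=(\|a_i\|^2+\beta)^{1/2}$ satisfies $\sqrt\beta\le r_i\le4\|z_i\|\le D$. Split $I$ into $O(\Lambda)$ classes of the form $\{r\le r_i<2r\}$ with $r\ge\sqrt\beta$. Consider a class with $h$ elements.

The condition on increments defines a convex cone, so it passes to subsequences. The polygonal line through the points of the class therefore has length at most $8r$. Summation by parts and (B.1) give
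$$hr^2/4\le\sum_{\rm class}\langle z_i,a_i\rangle\le10r\sqrt{h\,b(h)}.$$
Hence $hr^2\le3200d+38400h\Lambda$. As $r^2\ge76800\Lambda$, we obtain $hr^2\le6400d$ and $b(h)\le4d$. The class thus contributes at most $1600d$. ∎

## Appendix C. Proofs for Section 3

Both penalties are invariant under a common translation of the rows, so we take $\theta^\star=0$.

### C.1. Proof of Theorem 3.1

We work on $\mathcal E$. Let $\varphi(\theta)$ be the minimum over $M$ of the objective in (3.3). Let $M$ attain it, and put $\Psi=X-\mathbf 1\theta^\top-M$. Then $\Psi$ lies in the dual ball of $J$ and $\langle\Psi,M\rangle=J(M)$. The function $\varphi$ is convex, with $\nabla\varphi(\theta)=-\sum_i\psi_i$.

Fix $\theta$ with $\|\theta\|\le\delta$. For $T\supset S$, define $\Gamma(T)=\sum_{i\notin T}\langle z_i-\theta,\mu_i\rangle$. Since $z_i-\theta=\psi_i+\mu_i$ for clean tasks,
$$\Gamma(T)=\sum_{i\notin T}\|\mu_i\|^2+\langle\Psi,M-M_T\rangle\ge\sum_{i\notin T}\|\mu_i\|^2+J(M)-J(M_T). \tag{C.1}$$
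In particular $\Gamma(T)\ge\sum_{i\notin T}\|\mu_i\|^2$. Together with the Cauchy–Schwarz inequality and $b(1)\le n\delta^2/16$, this gives
$$\Gamma(S)\le\sum_{i\notin S}\|z_i-\theta\|^2\le2n\big(b(1)+\delta^2\big)\le4n^2\delta^2 .$$

If $|T|\le2s$, then (C.1), Lemma B.1 and $\lambda\ge2\|\theta\|$ give $\Gamma(T)\ge2\Gamma(T\cup B)$ for some $B$ with $|B|\le k/N$. Apply this $N$ times, starting from $S$. We obtain $T\supset S$ with
$$|T\setminus S|\le k,\qquad\sum_{i\notin T}\|\mu_i\|^2\le2^{-N}\,4n^2\delta^2\le\delta^2/100. \tag{C.2}$$
For this set,
$$\nabla\varphi(\theta)=(n-|T|)\,\theta-\sum_{i\in T}\psi_i-\sum_{i\notin T}z_i+\sum_{i\notin T}\mu_i .$$
By (A.3), (B.1), (C.2) and the definitions of $\mathcal E$ and $\delta$, the last three terms have total norm at most
$$n\delta/4+2s\lambda+\sqrt n\,\delta/10\le0.55\,n\delta.$$
Since $n-|T|\ge0.9n$, we get $\langle\nabla\varphi(\theta),\theta\rangle>0$ whenever $\|\theta\|=\delta$. By convexity, every minimizer satisfies $\|\hat\theta\|<\delta$. Applying (C.2) at $\hat\theta$ gives $\|\hat\theta_i\|\le2\delta$ for $i\notin T$.

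It remains to bound $\delta$. We have $L,N\lesssim\Lambda$, $\kappa\ge(k+1)/N$ and $k\le d$, so $\rho^2\lesssim\Lambda d/(k+1)$. Since $\kappa\le2s$ and $b(a)/a$ decreases, $2d\le b(2s)\le s\rho^2$. Hence $\tau\lesssim\rho\sqrt s+\sqrt{n\Lambda}\,\mathbf 1_{m=n}$, and the bound follows. ∎

### C.2. Proof of Theorem 3.2

We have $\rho_0^2\le800\,b(\kappa)\lesssim d$. For a clean task, $\hat\theta_i=z_i-\psi_i$. By (A.3), its norm is always at most
$$V:=\max_j\|z_j\|+\rho_0+\lambda,\qquad\text{where }\ \mathbb EV^2\lesssim d+\delta^2.$$
Theorem 3.1 gives
$$\mathrm{Err}_p\le2\delta+\big((k/n)^{1/p}\mathbf 1_{k\ge1}+\mathbf 1_{\mathcal E^c}\big)V.$$
Consequently $R_p\lesssim\delta+\sqrt d\,(k/n)^{1/p}\mathbf 1_{k\ge1}$.

If $k=0$, the minimum in $r_p^{\rm cvx}$ equals $\varepsilon$, and the claim for $m=2s$ follows. Otherwise it follows from the identity
$$\varepsilon/\sqrt{k_*}=(k_*/n)^{1/p}=(\varepsilon^2/n)^{1/(p+2)},\qquad k_*=(\varepsilon^pn)^{2/(p+2)}.$$
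If $n\le d^2$, then $r_p^{\rm cvx}\ge r_2^{\rm cvx}\ge\sqrt{\varepsilon d}\,n^{-1/4}\ge\sqrt\varepsilon$. The additional term for $m=n$ is therefore absorbed.

For heterogeneous means, the error of a clean task is still $z_i-\psi_i(X)$, of norm at most $V$. The map $X\mapsto\Psi(X)=X-\hat\Theta(X)$ is 1-Lipschitz in Frobenius norm, because $P$ is convex. Comparing with the homogeneous dataset shows that $\mathrm{Err}_2$ increases by at most $h$. These two bounds give the term $h\wedge\sqrt d$. ∎

### C.3. Proof of Theorem 3.3

Let $\bar z$ be the average of the clean rows. Let $(\theta,M)$ solve (3.3) under the constraint $M=M_S$, and put $\Psi=X-\mathbf 1\theta^\top-M$. Up to an additive constant, this reduced problem depends only on $(X_S,\bar z)$. Its optimality conditions are
$$\sum_i\psi_i=0,\qquad\langle\Psi,M\rangle=J(M),\qquad\Psi_S=\Psi'_S+E_S,$$
where $\Psi_S'\in\mathcal K$ and the rows of $E$ have norm at most $\lambda$. By (A.3),
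$$\|\bar z-\theta\|\le\frac{n\delta/4+s\lambda}{n-s}\le\delta/2.$$

Condition on $(X_S,\bar z)$, and let $W$ be given by Lemma A.1 for $\Psi'_S$. Let $Y$ have rows $z_i-\bar z$ outside $S$ and zero on $S$. These rows are independent of $(X_S,\bar z)$, and each is centered Gaussian with covariance at most $I$. By Gaussian concentration, with probability at least $1-1/n^2$,
$$y_i^\top Wy_i\le(1+\sqrt{6\Lambda})^2\operatorname{tr}W\le288\Lambda/\rho^2\le1/2\quad\text{for all }i.$$

On $\mathcal E$ we have $\|\bar z\|^2\le b(m)/m$, by averaging (B.1) over the sets of $m$ clean tasks. Hence $\|Y_A\|_{\rm op}\le2\sqrt{b(m)}\le\tau/2$ for $|A|\le m$. Also $\|y_i\|^2\le4b(1)\le\rho_0^2/2$. Lemma A.1 gives $\Psi'_S+Y\in\mathcal K_1$.

The clean rows of $\Psi$ are $y_i+(\bar z-\theta)$, so $\Psi$ belongs to the dual ball of $J$. Therefore $(\theta,M)$ solves the full problem. Since $\hat\Theta$ is unique, every clean task receives the estimate $\theta$. Finally, $\|\bar z\|\le(n\delta/4)/(n-s)\le\delta/2$ on $\mathcal E$, so $\|\theta\|\le\delta$. ∎

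### C.4. Proof of Theorem 3.4

We have $k^3\le\varepsilon^pn\le s$, so that $g\le s$ and $\beta g\ge C_1d\Lambda$. Deleting a point does not increase $\mathrm{Tour}$. Adding a point $y$ increases it by at most $2(\|y-a\|\wedge D)$, where $a$ is any point already present.

We work on $\mathcal E$ and fix a minimizer. Let $a_0$ be a most frequent row, and call a task *central* if $\hat\theta_i=a_0$. Label the other tasks $1,\dots,q$ along an optimal tour starting from $a_0$. Write $a_j=\hat\theta_j$ and $a_{q+1}=a_0$. The edge from $a_j$ to $a_{j+1}$ is *long* if its Euclidean length is at least $D$.

**Step 1: first-order conditions.** Freeze the order, the central set and the set of long edges. Charge $\gamma D$ for each long edge, and $\gamma$ times the length for each other edge. This gives a convex function of $(a_0,\dots,a_q)$ that dominates the objective and agrees with it at the minimizer. Hence there are vectors $\sigma_0,\dots,\sigma_q$ of norm at most $\gamma$ such that
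$$x_j-a_j=\sigma_{j-1}-\sigma_j\quad(1\le j\le q),\qquad\Big\|\sum_{i\ \rm central}(x_i-a_0)\Big\|\le2\gamma. \tag{C.3}$$
On a long edge, $\sigma_j=0$. On an edge of length in $(0,D)$, $\sigma_j$ is $\gamma$ times the unit direction of the edge.

Translating $h$ consecutive non-central points changes only two edges, and so costs at most $2\gamma D$ in penalty. By optimality, the sum of their residuals has squared norm at most $4\gamma Dh$. For $h\le g$, this gives
$$\|\sigma_j-\sigma_{j+h}\|\le\gamma/2. \tag{C.4}$$

**Step 2: the tour fits little noise.** Call a clean non-central task *overfitted* if it satisfies (B.2). Such a task has $\|a_j\|\le D$. Cut $1,\dots,q$ into at most $q/g+1$ consecutive blocks of size at most $g$. We claim that Lemma B.2 applies to the overfitted tasks of each block.

Suppose first that an edge inside the block has length in $(0,D)$ and direction $w$. By (C.4), the block contains no long edge, and each of its non-zero edges has direction within $1/2$ of $w$. The claim follows.

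Otherwise, the long edges cut the block into runs of equal points. Consider a run with a long edge on each side. Its residuals sum to zero by (C.3). Suppose that this run and another one both contain an overfitted task, and move the first onto the second. The least-squares term increases by at most $g(2D)^2/2=\gamma D/8$, while the penalty decreases by at least $\gamma D$. This contradicts optimality. The overfitted tasks therefore occupy at most two runs, and the claim holds again.

Summing over the blocks,
$$\sum_{j\ \rm overfitted}\langle z_j,a_j\rangle\le C_0(q/g+1)\,d\Lambda\le\beta(q+s)/4. \tag{C.5}$$

**Step 3: a rough bound on $a_0$.** Let $F$ be the set of clean central tasks, and let $Q=\sum_{i\notin S}\|\hat\theta_i\|^2$. Compare $\hat\Theta$ with the matrix obtained by setting all its clean rows to zero:
$$\frac Q2-\sum_{i\notin S}\langle z_i,\hat\theta_i\rangle+\beta q\le2\gamma\min_{i\notin S}\|\hat\theta_i\|+\beta s\le\frac Q8+\frac{9\gamma^2}n+\beta s.$$
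We bound the sum of inner products in three parts. The tasks in $F$ contribute at most $|F|\|a_0\|^2/4+b(n)$, by (B.1). The overfitted tasks are covered by (C.5). Each remaining clean task contributes at most $(\|a_j\|^2+\beta)/4$. Thus, for $C_1$ large enough,
$$\frac Q8+\frac{\beta q}2\le\frac54\beta s+b(n)+\frac{9\gamma^2}n\le0.07\,\beta n.$$
It follows that $q\le0.14n$, that $|F|\ge0.81n$, and that $\|a_0\|^2\le Q/|F|\le\beta$.

**Step 4: the non-central tasks.** Moving a clean non-central task $j$ to $a_0$ decreases the penalty by at least $\beta$. Since $\|a_0\|^2\le\beta$, optimality gives
$$\tfrac12\big(\|a_j\|^2+\beta\big)\le\langle z_j,a_j\rangle-\langle z_j,a_0\rangle .$$
If $j$ is not overfitted, then $\frac14(\|a_j\|^2+\beta)\le-\langle z_j,a_0\rangle$. Summing over the $h$ tasks of this kind yields
$$\sum_j(\|a_j\|^2+\beta)\le4\sqrt{\beta h\,b(h)}.$$
This implies $h\beta\le64d$ and $b(h)\le4d$, so the sum is at most $64d$.

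Combining with (B.2) and (C.5), every clean non-central task satisfies $\|a_j\|\lesssim\sqrt d$, and for an absolute constant $C_2$,
$$\sum_{j\ \text{clean, non-central}}\big(\|a_j\|^2+\beta\big)\le C_2(q/g+1)\,d\Lambda .$$
If $C_1\ge4C_2$, we get $q-s\le(q+s)/4$, so $q\le2s$. The right-hand side is then $O(kd\Lambda)$. As $p\ge2$, these tasks contribute $O(\sqrt d\,(k\Lambda/n)^{1/p})$ to the error.

**Step 5: the central tasks.** Let $T$ be the set of central outliers. Translating them by a vector of norm $\sqrt\beta$ increases the penalty by at most $2\gamma\sqrt\beta+\beta s$. Optimality gives
$$\Big\|\sum_{i\in T}(x_i-a_0)\Big\|\le2\gamma+2s\sqrt\beta.$$
At most $3s$ tasks lie outside $F$. By (C.3) and (B.1),
$$|F|\,\|a_0\|\le4\gamma+2s\sqrt\beta+\sqrt{n\,b(1)}+\sqrt{3s\,b(3s)}.$$
On $\mathcal E$, we conclude that
$$\mathrm{Err}_p\lesssim\sqrt{d/n}+\sqrt\Lambda\,\Big(\varepsilon+\frac{\varepsilon\sqrt d}k+\sqrt d\,\Big(\frac kn\Big)^{1/p}\Big)\lesssim\sqrt\Lambda\;r_p^{\rm all}.$$

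Finally, moving a single row $\hat\theta_i$ to $x_i$ shows that $\|x_i-\hat\theta_i\|^2\le4\gamma D+2\beta\lesssim nd$ for every dataset. The event $\mathcal E^c$ therefore contributes $O(\sqrt d/n)$ to the risk. ∎

## Appendix D. Proofs for Section 4

Write $R=R_p(P)$, which we may assume finite.

The first two terms of the rates are lower bounds for any estimator. On uncontaminated data, the average of the $\hat\theta_i$ estimates a Gaussian mean with risk at most $R$, so $R\gtrsim\sqrt{d/n}$. Next, couple two samples with means $0$ and $\varepsilon e_1$ so that each row differs with probability at most $\varepsilon/2$. With probability at least $1/2$, they differ in at most $s$ rows. One dataset is then admissible for both means, and the two errors add up to at least $\varepsilon(1-\varepsilon)$. Hence $R\gtrsim\varepsilon$.

For the third term, fix an integer $1\le k\le s$ and put $g=\lfloor s/k\rfloor\ge s/(2k)$. Choose disjoint sets $S_1,\dots,S_k\subset\{k+1,\dots,n\}$ of size $g$, and let $S$ be their union.

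### D.1. Proof of Theorem 4.1

The function
$$H(X)=\max_\Theta\big\{\langle X,\Theta\rangle-\tfrac12\|\Theta\|_F^2-P(\Theta)\big\}$$
is finite and convex, and $\hat\Theta(X)\in\partial H(X)$. For $\theta\in\mathbb R^d$, put $H_\theta(U)=H(U+\mathbf 1\theta^\top)-\langle\mathbf 1\theta^\top,U\rangle$. This function has the subgradient $G(U)=\hat\Theta(U+\mathbf 1\theta^\top)-\mathbf 1\theta^\top$, with rows $G_i(U)$.

For $0\le j\le k$ and $a\in\mathbb R^d$, let $U_j(a)$ be the matrix whose row $i$ is $z_l$ if $i\in S_l$ with $l\le j$, and $z_i+a$ otherwise. Then $U_j(a)+\mathbf 1\theta^\top$ is an admissible dataset for the mean $\theta+a$. By (A.1),
$$e_j(a):=\sum_{i\notin S_1\cup\dots\cup S_j}\|G_i(U_j(a))-a\|\le n\,\mathrm{Err}_p(Z,\theta+a).$$
Let $a_0=a_{k+1}=0$ and $a_j=z_j$ for $1\le j\le k$. On the event $\mathcal G=\{\max_i\|z_i\|\le D\}$, we follow $H_\theta$ along the closed path
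$$U_0(a_0)\to U_0(a_1)\to U_1(a_1)\to U_1(a_2)\to\dots\to U_k(a_k)\to U_k(a_{k+1})\to U_0(a_0).$$
There are three kinds of moves.

*From $U_j(a_j)$ to $U_j(a_{j+1})$.* We integrate the subgradient along the segment. The increment of $H_\theta$ is at least
$$\frac{n-jg}2\big(\|a_{j+1}\|^2-\|a_j\|^2\big)-2D\,\bar e_j,\qquad\bar e_j=\int_0^1e_j\big(a_j+t(a_{j+1}-a_j)\big)\,dt .$$

*From $U_{j-1}(a_j)$ to $U_j(a_j)$.* Each row $i\in S_j$ moves by $-z_i$. By the subgradient inequality, the increment is at least
$$-\sum_{i\in S_j}\langle z_j,z_i\rangle-D\,e_{j-1}(a_j).$$

*From $U_k(0)$ to $U_0(0)$.* By the subgradient inequality, the increment is at least $-2De_*$, where $e_*=\sum_{i\in S}\|G_i(U_k(0))\|$.

The increments add up to zero. Therefore, on $\mathcal G$,
$$\frac g2\sum_{j=1}^k\|z_j\|^2-\sum_{j=1}^k\sum_{i\in S_j}\langle z_j,z_i\rangle\le2D\sum_{j=0}^k\bar e_j+D\sum_{j=1}^ke_{j-1}(a_j)+2De_*. \tag{D.1}$$

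Take $\theta$ uniform on the ball of radius $Q$ and independent of $Z$. We multiply (D.1) by $\mathbf 1_{\mathcal G}$ and take expectations. The inner products contribute zero by symmetry. Moreover $\mathbb E[\|z_j\|^2\mathbf 1_{\mathcal G}]\ge d-3d/n\ge d/2$, so the left-hand side is at least $gkd/4$.

On $\mathcal G$, each point $a$ used above depends only on $Z$ and has norm at most $D$. Given $Z$, the density of $\theta+a$ is then at most $(1+D/Q)^d$ times the uniform density on the ball of radius $Q+D$. Hence
$$\mathbb E[e_j(a)\mathbf 1_{\mathcal G}]\le(1+D/Q)^d\,nR.$$

To bound $e_*$, split $S$ into $g$ sets that each contain one index from every $S_j$. Fix such a set $A$. For every $j$, exchange row $j$ of $Z$ with the row indexed by $A\cap S_j$. The result is again a standard Gaussian matrix. It differs from $U_k(0)$ in at most $gk\le s$ rows, none of which is in $A$. So the tasks in $A$ can be regarded as clean, and (A.1) gives
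$$\mathbb Ee_*\le gk\,(n/k)^{1/p}R.$$

Letting $Q\to\infty$, we obtain $gkd/4\le DR\,\big(5kn+2gk(n/k)^{1/p}\big)$. Since $D\lesssim\sqrt d$ and $n/g\le2k/\varepsilon$,
$$R\gtrsim\sqrt d\,\min\big\{\varepsilon/k,\ (k/n)^{1/p}\big\}.$$
If $p=\infty$ or $\varepsilon^pn<1$, take $k=1$. Otherwise take $k=\lfloor(\varepsilon^pn)^{1/(p+1)}\rfloor$, which is at most $s$. ∎

### D.2. Proof of Theorem 4.2

Let $f(X)$ be the minimal value in (2.2). Since $P$ is convex, $f$ is convex and has the Lipschitz gradient $\Psi(X)=X-\hat\Theta(X)$. Average $f$ over all permutations of the rows. This replaces $\hat\Theta$ by an average of permuted estimators, whose risk is at most $R$ by the triangle inequality. We may therefore assume that $f$ is invariant under these permutations.

We first show that
$$\Big\|\sum_{i\in A}\psi_i(X)\Big\|\le2nR\qquad\text{for every }X\text{ and every }|A|\le s. \tag{D.2}$$
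Let $\bar f(a,c)=\mathbb Ef(Z+\mathbf 1_Aa^\top+\mathbf 1_{A^c}c^\top)$. Its gradient in $c$ is $\sum_{i\notin A}\mathbb E(c-\hat\theta_i)$, of norm at most $nR$ by (A.1). The same argument with no outliers shows that $a\mapsto\bar f(a,a)$ is $nR$-Lipschitz. For a unit vector $v$ and $t>0$, the gradient inequality and Jensen's inequality give
$$f(X)+\langle\Psi(X),t\mathbf 1_Av^\top-X\rangle\le\bar f(tv,0)\le\bar f(tv,tv)+nRt\le\bar f(0,0)+2nRt.$$
Dividing by $t$ and letting $t\to\infty$ proves (D.2).

Now take $\theta^\star=0$, and let $x_i=2z_j$ for $i\in S_j$. Put $w_j=\sum_{i\in S_j}\psi_i(X)$. By (D.2), $\|\sum_j\pm w_j\|\le4nR$ for every choice of signs. Averaging the square over the signs gives $\sum_j\|w_j\|^2\le16n^2R^2$. Hence
$$\sum_j\|w_j\|\le4nR\sqrt k.$$

Exchanging rows $i$ and $j$ leaves $f$ unchanged, so convexity yields $\langle\psi_i-\psi_j,x_i-x_j\rangle\ge0$. For $i\in S_j$ we have $x_i-x_j=z_j$. With $u_j=z_j/\|z_j\|$, it follows that
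$$\|z_j\|-\|\hat\theta_j\|\le\langle\psi_j,u_j\rangle\le\frac1g\sum_{i\in S_j}\langle\psi_i,u_j\rangle\le\frac{\|w_j\|}g .$$
Average over $j\le k$ and take expectations. Using (A.1) and $\mathbb E\|z_1\|\ge\sqrt d/2$, we obtain
$$\frac{\sqrt d}2\le R\,\Big(\Big(\frac nk\Big)^{1/p}+\frac{8\sqrt k}\varepsilon\Big).$$
If $p=\infty$ or $\varepsilon^pn<1$, take $k=1$. Otherwise take $k=\lfloor(\varepsilon^pn)^{2/(p+2)}\rfloor$, which is at most $s$. ∎
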